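# FPTASes for monotone dynamic programs by one bisection per level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon and Halman showed that a finite-horizon dynamic program with a scalar state admits an FPTAS under four conditions. Its value functions are monotone, in known directions. The logarithms of the number of states and of the ratio between its extreme positive values are polynomially bounded. Its recursion preserves approximation ratios, and can be evaluated in polynomial time, either exactly or by an auxiliary FPTAS. We give a short, self-contained proof of this theorem, under the same conditions and in the same unit-cost model. We fix a geometric sequence of levels and run one bisection per level, treating the approximate recursion as if it were monotone. Correctness follows from two inequalities, and the running time is read off the loop bounds. The proof needs no $K$-approximation sets and no repair of monotonicity, and it treats exact and approximate evaluation together.

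**Keywords:** Dynamic programming, FPTAS, monotone functions, bisection.

## 1 Introduction

**Monotone dynamic programs and approximation.** Many dynamic programs (DPs), stochastic or deterministic, have polynomially many value functions, each defined on exponentially many states. Alon and Halman [AH19] gave four conditions under which such a DP has a fully polynomial time approximation scheme (FPTAS). Their main result has two halves. The first [AH19, Thm. 3.1] concerns *direct* DPs, whose recursion can be evaluated in polynomial time. The second [AH19, Thm. 3.2] concerns *indirect* DPs, whose recursion can only be approximated, for instance because it minimizes over exponentially many actions. The difficulty is to store a monotone function in small space when it is seen only through an approximation that need not be monotone.

**Our results.** We prove both halves at once, under the conditions of [AH19], which are recalled in Section 3.1. For a DP with periods $0,\dots,T$ and $m$ stages per period, put $n=m(T+1)$ and $d=T+m$, so that $d\le n$. Our FPTAS evaluates the recursion
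$$O\Big(\frac{nd}{\epsilon}\log U_z\log U_{\mathcal S}\Big)$$
times. Here $U_{\mathcal S}$ bounds the number of states and $U_z$ bounds the ratio between positive values. The bound of [AH19] has $n^2$ in place of $nd$. The two bounds agree for $m=1$, and in general ours is smaller by a factor of order $\min\{m,T+1\}$.

**Previous approaches.** To our knowledge, the only earlier proof of the full theorem is that of [AH19]. It rests on the theory of $K$-approximation sets of Halman et al. [HKL+14, Props. 4.5–4.7]. A greedy scan selects sample states. One bounds the number of samples, and shows that interpolating between them gives a good approximation. If the sampled function is not monotone, a second kind of scan is used, and the sampled values are replaced by a monotone envelope whose error must be bounded in turn.

Shorter arguments are known in more restricted settings. Henzinger et al. [HNRS23, Def. 8 and Thm. 9] treat monotone DPs in which each function comes with a procedure that already returns a monotone step function with few pieces. Gawrychowski et al. [GMW18] simplify the technique for counting knapsack solutions, where the functions are explicit lists. Neither argument deals with a non-monotone oracle.

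**Our approach.** We choose the *values* of the approximation in advance and search for the states at which they change. For each level $\theta$ of a geometric sequence, bisection finds two adjacent states between which the oracle crosses $\theta$. The oracle may cross $\theta$ many times, but any crossing will do, because the function it approximates is monotone. We store the level and the crossing, and discard the oracle's values.

The stored function is then monotone by definition, and its size is the number of levels. Thus the greedy scans, their counting arguments, the interpolation lemma and the monotone envelope all drop out. So does the need to treat direct and indirect DPs separately.

**Organization of the paper.** Section 2 proves the one proposition that we need. Section 3 states the model and proves the theorem. Appendix A, which that proof does not use, checks that the particular algorithms named in [AH19, Thms. 3.1 and 3.2] also have the guarantees stated there.

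## 2 Level tables

**Related research.** The ingredients below are known; our contribution is to combine them into a proof of the general theorem. Štefankovič, Vempala and Vigoda [ŠVV12] index a DP table by geometrically spaced values and store states as its entries. They fill the table by a recurrence specific to counting knapsack solutions, and their Lemma 2.2 is a precursor of (1) and (2) below. Rounding monotone functions to powers of $1+\epsilon$ is used in [Cha18, HNRS23]. Asking an approximate question at each point of a geometric grid is the method of Papadimitriou and Yannakakis [PY00] for Pareto curves. A search for an adjacent crossing of a non-monotone oracle is a step of the second scan mentioned above [HKL+14, Alg. 2]. Charging the error to the depth of the recursion, rather than to the number of functions, is as in [HNRS23].

**Notation.** As in [AH19], arithmetic operations and comparisons take unit time, and logarithms inside $O(\cdot)$ are taken to be at least 1.

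**Definition 2.1** *Let $L\ge1$. A function $g$ is an* $L$-approximation *of a nonnegative function $\varphi$ if $\varphi(x)\le g(x)\le L\varphi(x)$ for all $x$. The same term is used for numbers.*

Algorithm 1 receives oracle access to a function $g$ on $\{1,\dots,N\}$ and a sorted finite set $\Theta$ of nonnegative numbers, called *levels*.

**Algorithm 1** One bisection per level

```
1: Function Table(g, Θ)
2: a ← 0
3: for θ ∈ Θ, in increasing order, do
4:     b ← N + 1
5:     while b > a + 1 do
6:         c ← ⌊(a + b)/2⌋
7:         if g(c) ≤ θ then a ← c else b ← c
8:     p(θ) ← a
9: return the array p, representing h(x) = min{θ ∈ Θ : x ≤ p(θ)}
```

The algorithm evaluates $g$ at most $|\Theta|\lceil\log_2(N+1)\rceil$ times. Since $a$ never decreases, the array $p$ is sorted, and $h(x)$ can be looked up in $O(\log|\Theta|)$ time.

**Proposition 2.2** *Let $K,L\ge1$, let $\varphi:\{1,\dots,N\}\to\mathbb R^+$ be nondecreasing, and let $g$ be an $L$-approximation of $\varphi$, monotone or not. Suppose that for every $x$ the interval $[L\varphi(x),\,KL\varphi(x)]$ contains a level. Then* Table$(g,\Theta)$ *returns a nondecreasing $KL$-approximation $h$ of $\varphi$.*

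**Proof.** During the search at level $\theta$ we have $g(a)\le\theta$ unless $a=0$, and $g(b)>\theta$ unless $b=N+1$. The first property carries over from one level to the next because the levels increase. The search ends with $a=p(\theta)$ and $b=a+1$. Since $\varphi$ is nondecreasing, every $x\in\{1,\dots,N\}$ satisfies
$$x\le p(\theta)\quad\Longrightarrow\quad \varphi(x)\le\varphi(a)\le g(a)\le\theta, \tag{1}$$
$$x> p(\theta)\quad\Longrightarrow\quad L\varphi(x)\ge L\varphi(b)\ge g(b)>\theta. \tag{2}$$
Take a level $\theta\in[L\varphi(x),KL\varphi(x)]$. By (2) we have $x\le p(\theta)$, so $h(x)$ is defined and $h(x)\le\theta\le KL\varphi(x)$. By (1), applied at the level $h(x)$, we have $\varphi(x)\le h(x)$. Finally, $h$ is nondecreasing because the set in line 9 shrinks as $x$ grows. □

**Example.** Take $K=L=2$, $\varphi=(1,2,2,2,3,5,8)$, $g=(2,4,2,3,6,5,9)$ and $\Theta=\{2,4,8,16\}$. The algorithm finds $p=(1,4,6,7)$, so $h=(2,4,4,4,8,8,16)$. The search at level 2 overlooks state 3, where $g=2$. This does no harm, since the value $g(2)=4$ has already shown that $2\varphi(x)>2$ for all $x\ge2$.

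## 3 Model and FPTAS

### 3.1 The model

We recall the model of [AH19, Sec. 3]. For $0\le t\le T$ and $1\le i\le m$ there is a finite set $\mathcal S_{t,i}$ of real *states*, whose $k$-th element can be found in constant time, and a function $z_{t,i}:\mathcal S_{t,i}\to\mathbb R^+$. Write $(r,j)\prec(t,i)$ if $r\le t$, $j\le i$ and $r+j<t+i$. The functions satisfy
$$z_{t,i}(I)=f_{t,i}\big(I,\,A_{t,i}(I),\,\{z_{r,j}\}_{(r,j)\prec(t,i)}\big),\qquad I\in\mathcal S_{t,i}. \tag{3}$$
Here $A_{t,i}(I)$ is side information, such as an action space or a probability distribution. The goal is to approximate $z_{T,m}$. We keep the notation $n=m(T+1)$ and $d=T+m$. As is implicit in [AH19], $T$ and $m$ are polynomially bounded in the input size.

Let all positive values of the $z_{t,i}$ lie in $[z^{\min},z^{\max}]$, where $z^{\min}>0$. Put $U_z=\max\{z^{\max}/z^{\min},2\}$, and let $U_{\mathcal S}$ bound every $|\mathcal S_{t,i}|$.

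**Condition 1 (monotonicity)** *Every $z_{t,i}$ is monotone.*

As in [AH19], whose subroutines depend on it, the direction of monotonicity is known. It may vary with $(t,i)$.

**Condition 2 (size)** *Both $\log U_z$ and $\log U_{\mathcal S}$ are polynomially bounded in the input size.*

In the next two conditions $L\ge1$ is arbitrary, and $\tilde z_{r,j}$ is an arbitrary $L$-approximation of $z_{r,j}$ for each $(r,j)\prec(t,i)$.

**Condition 3 (invariance)** *Substituting the $\tilde z_{r,j}$ into the right-hand side of (3) gives an $L$-approximation of $z_{t,i}(I)$.*

**Condition 4 (evaluation)** *One of the following holds.*

*(i) The value in Condition 3 can be computed in time polynomial in the input size and in the query time of the $\tilde z_{r,j}$.*

*(ii) Given $I$, $\delta>0$ and the $\tilde z_{r,j}$, an auxiliary FPTAS computes a $(1+\delta)L$-approximation of $z_{t,i}(I)$. Its time is polynomial in the input size, in $1/\delta$ and in the query time of the $\tilde z_{r,j}$.*

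A DP that satisfies Conditions 1–3 is *direct* if it satisfies 4(i), and *indirect* if it satisfies 4(ii). By Condition 3, the exact evaluation in 4(i) is itself an auxiliary FPTAS, one that ignores $\delta$. In both cases we therefore have a procedure as in 4(ii), which we denote by $\mathrm{Eval}_{t,i}(I,\delta)$.

### 3.2 FPTAS for direct and indirect DPs

Number the states of each $\mathcal S_{t,i}$ as $1,\dots,N$, from left to right or from right to left, so that $z_{t,i}$ is nondecreasing. In the array $p$ we keep the actual states, so a lookup needs only comparisons of states. Given $0<\epsilon<1$, set
$$K=(1+\epsilon)^{1/(2d)},\qquad \Theta=\{0\}\cup\big\{z^{\min}K^k \;:\; k=0,1,\dots,\lceil\log_K(2U_z)\rceil\big\}. \tag{4}$$
For every $y\in\{0\}\cup[z^{\min},2z^{\max}]$, the least level that is at least $y$ lies in $[y,Ky]$. Remark 1 below shows how to choose the levels when $z^{\min}$ and $z^{\max}$ are not supplied.

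**Algorithm 2** FPTAS for direct and indirect DPs

```
1: Function LevelDP(ε)
2: define K and Θ by (4)
3: for t = 0, ..., T and i = 1, ..., m, in lexicographic order, do
4:     z̃_{t,i} ← Table(Eval_{t,i}(·, K − 1), Θ)   /* Eval reads the earlier z̃_{r,j} */
5: return z̃_{T,m}
```

Let $\tau$ bound the time of one call to Eval in line 4. Let $\tau_0$ bound the same time when each query to an earlier function counts as a single step.

**Theorem 3.1** *Let DP (3) be direct or indirect in the sense of Section 3.1, and let $0<\epsilon<1$. Then Algorithm 2 returns a monotone $(1+\epsilon)$-approximation of $z_{T,m}$ in time*
$$O\Big(\frac{nd}{\epsilon}\,\tau\log U_z\log U_{\mathcal S}\Big),\qquad\text{where}\quad \tau=O\Big(\tau_0\log\frac{d\log U_z}{\epsilon}\Big).$$
*This is polynomial in the input size and in $1/\epsilon$.*

**Proof.** We show by induction on $s=t+i$ that $\tilde z_{t,i}$ is a monotone $K^{2s}$-approximation of $z_{t,i}$. Every $(r,j)\prec(t,i)$ has $r+j\le s-1$, so all functions read by $\mathrm{Eval}_{t,i}$ are $K^{2s-2}$-approximations. For $s=1$ there are no such functions. Hence $g=\mathrm{Eval}_{t,i}(\cdot,K-1)$ is an $L$-approximation of $z_{t,i}$ with $L=K^{2s-1}\le2$.

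Each number $Lz_{t,i}(I)$ lies in $\{0\}\cup[z^{\min},2z^{\max}]$. So Proposition 2.2 applies, and gives the ratio $KL=K^{2s}$. At $(T,m)$ this ratio is $K^{2d}=1+\epsilon$.

For the running time, note that $K-1\ge\ln K\ge\epsilon/(4d)$, and so $|\Theta|=O(d\,\epsilon^{-1}\log U_z)$. The algorithm runs $n|\Theta|$ bisections, each with $O(\log U_{\mathcal S})$ calls to Eval. A table lookup takes $O(\log|\Theta|)$ time, which gives the bound on $\tau$. Since $1/(K-1)\le4d/\epsilon$, Conditions 2 and 4 make the total polynomial. □

Because $d\le n$, these bounds imply those of [AH19, Thms. 3.1 and 3.2], which have $n$ in place of $d$ throughout. For the same reason, the accuracy $K-1$ that we require of the auxiliary FPTAS is no finer than the one required there.

**Remark 1** Theorem 3.1 holds even if $z^{\min}$ and $z^{\max}$ are not supplied. Before line 4, write $\varphi=z_{t,i}$, let $g$ and $L\le 2$ be as in the proof, and run one bisection at level 0. Let $a$ be its result. By (1), $\varphi(x)=0$ for $x\le a$. If $a=N$, take $\Theta=\{0\}$. Otherwise
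$$0<g(a+1)\le L\varphi(x)\le 2g(N)\qquad\text{for all }x>a.$$
Take as levels $0$ and $g(a+1)K^k$ for $k=0,1,\dots$, up to the first that reaches $2g(N)$. They satisfy the hypothesis of Proposition 2.2. There are $O(\log_K U_z)$ of them, because $g(a+1)\ge z^{\min}$ and $g(N)\le2z^{\max}$. The rest of the proof is unchanged.

**Remark 2** The proof uses the relation $\prec$ only to order the induction. It therefore applies to any acyclic system of $n$ functions that satisfies Conditions 1–4. The functions are processed in topological order, and $d$ is the largest number of functions on a chain of dependencies.

## 4 Concluding remarks

In our proof, monotonicity is needed only of the exact value functions, and it enters only through (1) and (2). The approximate recursion may behave arbitrarily within its error bounds. The gain from $n^2$ to $nd$ is a separate matter, and comes from the induction on $t+i$.

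We have not changed the conditions of the framework, and they must still be verified for each application. Like the bound of [AH19], ours depends on $\log U_z$ and $\log U_{\mathcal S}$, so it is not strongly polynomial. It would be interesting to know whether level tables also simplify the strongly polynomial framework of [AH22].

## References

[AH19] T. Alon and N. Halman. Automatic generation of FPTASes for stochastic monotone dynamic programs made easier. Manuscript, Optimization Online, December 19, 2019. All numbering refers to this version.

[AH22] T. Alon and N. Halman. Strongly polynomial FPTASes for monotone dynamic programs. *Algorithmica*, 84, 2022.

[Cha18] T. M. Chan. Approximation schemes for 0-1 knapsack. In *Symposium on Simplicity in Algorithms (SOSA)*, 2018.

[GMW18] P. Gawrychowski, L. Markin, and O. Weimann. A faster FPTAS for #Knapsack. arXiv:1802.05791, 2018.

[HKL+14] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4):1725–1796, 2014.

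[HNRS23] M. Henzinger, S. Neumann, H. Räcke, and S. Schmid. Dynamic maintenance of monotone dynamic programs and applications. arXiv:2301.01744, 2023.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.

[ŠVV12] D. Štefankovič, S. Vempala, and E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM Journal on Computing*, 41(2):356–366, 2012. Lemma numbering as in arXiv:1008.1687.

## APPENDIX

## A The original algorithms

Theorems 3.1 and 3.2 of [AH19] are phrased in terms of Algorithms 3 and 4 of that paper. For readers who want those exact statements, we verify them here. The subroutines are due to [HKL+14].

Both algorithms have the loop of Algorithm 2. They use $K=(1+\epsilon)^{1/n}$ in the direct case and $K=(1+\epsilon)^{1/(2n)}$ in the indirect case. In place of Table they build a set $W$ of states by one of two scans, starting from $W=\{1,N\}$ and $x=N$.

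(a) *For monotone $g$.* While $x>1$, find by bisection the least $y\le x$ such that $g(y)$ and $g(x)$ are within a factor $K$ of each other. Set $x\leftarrow\min\{x-1,y\}$ and add $x$ to $W$. The output equals $g$ on $W$. Elsewhere it equals the larger of the values of $g$ at the two neighboring points of $W$.

(b) *For arbitrary $g$, with $\varphi$ nondecreasing.* While $Kg(1)<g(x)$, find by bisection some $y<x$ with $Kg(y)<g(x)\le Kg(y+1)$. Add $y$ and $y+1$ to $W$, and set $x\leftarrow y$. The output is the largest nondecreasing function that is at most $g$ on $W$.

Let $g$ be an $L$-approximation of $\varphi=z_{t,i}$, with $L\le2$. We show that either scan returns a $KL$-approximation of $\varphi$ after $O(\log_KU_z)$ bisections.

*Accuracy.* In case (b) the output is $h(x)=\min\{g(w):w\in W,\ w\ge x\}$. By construction, consecutive points $w<w'$ of $W$ satisfy $w'=w+1$ or $g(w')\le Kg(w)$. Every $w\ge x$ has $g(w)\ge\varphi(w)\ge\varphi(x)$, so $h(x)\ge\varphi(x)$. If $x\in W$, then $h(x)\le g(x)\le L\varphi(x)$. Otherwise $w<x<w'$ for consecutive points of $W$, and
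$$h(x)\le g(w')\le Kg(w)\le KL\varphi(w)\le KL\varphi(x).$$
In case (a), reverse the numbering after the scan if $g$ is nonincreasing. The output and $W$ then have the same description as in case (b). The same argument, with $g$ in the role of $\varphi$ and $L=1$, gives $g\le h\le Kg$.

*Size.* In case (b), each iteration lowers $g(x)$ by a factor greater than $K$. In case (a), two iterations move $x$ below the state $y$ found in the first of them. So they change $g(x)$ by a factor greater than $K$, always in the same direction. The positive values of $g$ lie in $[z^{\min},2z^{\max}]$. Hence the number of iterations and $|W|$ are both $O(\log_KU_z)$, and $h$ can be queried in $O(\log|W|)$ time.

The induction in the proof of Theorem 3.1 now applies. In the indirect case the final ratio is $K^{2d}\le K^{2n}=1+\epsilon$. In the direct case Eval loses nothing, so the ratio is $K^{d}\le K^n=1+\epsilon$. In both cases $\log_KU_z=O(n\epsilon^{-1}\log U_z)$. The algorithms therefore make $O(n^2\epsilon^{-1}\log U_z\log U_{\mathcal S})$ calls to Eval, and each query to an earlier function takes $O\big(\log\frac{n\log U_z}{\epsilon}\big)$ time. These are the bounds stated in [AH19]. □
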